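# Exact Exploratory Factor Analysis with an Unknown Type of Structure: A Linearisation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao, Chen and Ying describe the bi-factor structure by requiring certain products of two loadings to vanish, and they learn it by nonconvex optimisation from random starts. Every graph on the factors defines a model in this way. Examples include independent-cluster, bi-factor, hierarchical and multitrait–multimethod models with correlated factors.

We show that the graph need not be known and that the nonconvex search can be avoided. In any rotation, the number of pairs of factors sharing a variable is at least the rank of the entrywise square of the common covariance matrix. For generic loadings, the true model attains this bound exactly when a matching condition holds. In that case a deterministic polynomial-time algorithm recovers the graph, and it recovers the parameters up to the indeterminacy that would remain if the graph were known.

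The algorithm tolerates estimation error. Under margin conditions, it finds the exact zero pattern of $J$ variables from a sample of order $\log J$. In the examples above, its Newton refinement is, with probability tending to one, the global solution of the constrained likelihood problem. Methods based on rank constraints need exponentially many tests on the same class of models. A second algorithm handles general zero patterns with anchor blocks, including bi-factor models with large cross-loadings.

**Keywords:** Bi-factor model, hierarchical factor model, factor rotation, identifiability, polynomial-time algorithm

## 1 Introduction

Since Thurstone (1947), a central aim of exploratory factor analysis has been to find out which variables load on which factors. Several types of answer are in common use, among them independent clusters, the bi-factor structure (Holzinger and Swineford, 1937), hierarchies (Schmid and Leiman, 1957) and crossed traits and methods (Campbell and Fiske, 1959). The analyst usually chooses the type in advance by choosing a rotation criterion, such as the bi-factor criterion of Jennrich and Bentler (2012).

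Qiao, Chen and Ying (2025a) replaced the criterion by the equations $\lambda_{jk}\lambda_{jl}=0$ for distinct group factors $k,l$. They proved that the structure is identifiable among bi-factor models and proposed an augmented Lagrangian method, which may stop at a local minimum. Qiao, Chen and Ying (2025b) treated unknown hierarchies of orthogonal factors. Their consistency theorem assumes that a sequence of discrete optimisation problems is solved exactly. In both papers the type of structure is given, and the computation has no global guarantee.

Other general results do not close this gap. Fang et al. (2021) and Cui and Xu (2026) study identifiability when the zero pattern is known. Bing et al. (2020) learn the pattern, but need pure variables for every factor, and a bi-factor model has none. Cui et al. (2026) obtain oracle inference for a sparse rotation. However, sparsity alone does not determine nested factors, since a multiple of a group column can be added to the general column without changing any zero. Silva et al. (2006) and Huang et al. (2022) learn latent structure by searching over rank constraints on the covariance matrix.

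This paper treats all structures defined by vanishing products of two loadings at once, without knowing which products vanish. It makes four contributions.

First, under one rank condition, the structure is identifiable and can be computed from an unrotated solution in polynomial time (Theorem 1). Neither the number of factors nor the number of nonzero loadings per variable is assumed bounded. Theorem 2 says exactly which zero patterns satisfy the condition generically.

Second, the algorithm is stable, and its errors do not compound along a hierarchy (Theorem 3). With probability tending to one, it leads to the global solution of the optimisation problem of Qiao et al. (2025a), and of its analogue for other graphs (Theorem 4).

Third, we recover zero patterns that pairwise constraints do not determine, provided they contain enough blocks of $t+1$ variables sharing $t$ factors (Theorem 5). The degree of the polynomial running time does not depend on $t$.

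Fourth, no method based on rank constraints can match Theorem 1 (Theorem 6), and the problem is NP-hard if the rank condition is simply dropped (Proposition 1).

Several ideas are borrowed. Fitting polynomials that vanish on a union of subspaces and then differentiating them is the method of Vidal, Ma and Sastry (2005). They take the degree equal to the number of subspaces, whereas degree two suffices here. Isolating factors by intersections and orthogonal complements underlies the confirmatory condition of Cui and Xu (2026). The matching argument follows Edmonds (1967) and Lovász (1977).

Section 2 presents the method and its theory. Section 3 extends it to general zero patterns, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Exact Exploratory Factor Analysis by Linearisation

### 2.1 Model Structure and Identifiability

Consider $J$ variables with covariance matrix
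$$\Sigma=\Lambda\Phi\Lambda^\top+\Psi,$$
where $\Lambda$ is $J\times K$ of rank $K$, $\Phi$ is a positive definite correlation matrix, and $\Psi$ is diagonal. Stars denote true values, and $\Psi^*$ is positive definite. Write
$$\mathcal B_k=\{j:\lambda_{jk}\ne0\},\qquad \mathcal S_j=\{k:\lambda_{jk}\neq0\}.$$
We call $\mathcal S_j$ the *support* of variable $j$.

Factors $k$ and $l$ *overlap*, written $k\sim l$, if $\mathcal B_k\cap\mathcal B_l\neq\emptyset$. This defines the *overlap graph*, and every factor overlaps itself. Put
$$\mathcal N_k=\{l:l\sim k\},\qquad \mathcal U_k=\{l:\mathcal N_k\subseteq\mathcal N_l\},\qquad r(\Lambda)=|\{(k,l):k\le l,\ k\sim l\}|.$$
Factor $k$ is *nested* in $l$ if $\mathcal N_k\subsetneq\mathcal N_l$. The number $r(\Lambda)-K$ counts the nonzero terms, one for each pair of factors, in the quartimin criterion of Carroll (1953).

A graph $H$ on $\{1,\dots,K\}$, with closed neighbourhoods $\mathcal N^H_k$, defines the problem
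$$
\begin{aligned}
\min_{\Lambda,\Phi,\Psi}\quad&\ell(\Lambda\Phi\Lambda^\top+\Psi;S)\\
\text{s.t.}\quad&\lambda_{jk}\lambda_{jl}=0\ \text{ for all } j,k \text{ and } l\notin\mathcal N_k^H,\\
&\phi_{kl}=0\ \text{ whenever }\mathcal N^H_k\subsetneq\mathcal N^H_l .
\end{aligned}\tag{1}
$$
Here $S$ is the covariance matrix of a sample of size $N$, and
$$\ell(\Sigma;S)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1})-\log\det S-J$$
for positive definite $\Sigma$. When $H$ is a star with at least two leaves, (1) is the problem of Qiao et al. (2025a). We take $H$ to be arbitrary and unknown.

Let $M=\Lambda^*\Phi^*\Lambda^{*\top}$. Like any rotation method, ours starts from a $J\times K$ matrix $A$ with $AA^\top=M$, whose rows are $a_1,\dots,a_J\in\mathbb R^K$. A *rotation* is a $K$-factor pair $(\Lambda,\Phi)$ with $\Lambda\Phi\Lambda^\top=M$. Since $A$ and $\Lambda\Phi^{1/2}$ differ by an orthogonal matrix, rotations correspond to bases $f_1,\dots,f_K$ of unit vectors through
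$$a_j=\sum_k\lambda_{jk}f_k,\qquad \phi_{kl}=f_k^\top f_l.\tag{2}$$
We write $M\circ M$ for the entrywise square of $M$.

**Condition 1.** After the deletion of any row, $\Lambda^*$ contains two disjoint sets of $K$ linearly independent rows.

**Condition 2.** $\operatorname{rank}(M\circ M)=r(\Lambda^*)$.

**Condition 3.** The sets $\mathcal N_k^*$ are distinct, and $\phi^*_{kl}=0$ whenever $k$ is nested in $l$.

Condition 1 implies that every $K$-factor representation of $\Sigma^*$ has $\Psi=\Psi^*$, and is therefore a rotation (Anderson and Rubin, 1956, Theorem 5.1). It is used only to pass from $\Sigma^*$ to $M$.

**Theorem 1.**

*(a) Every rotation satisfies $r(\Lambda)\ge\operatorname{rank}(M\circ M)$.*

*(b) Suppose that Condition 2 holds. Up to relabelling, the rotations that minimise $r$ are exactly those with*
$$f_k\in\operatorname{span}\{f_l^*:l\in\mathcal U_k^*\},\qquad k=1,\dots,K.\tag{3}$$
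*All of them have the true overlap graph. Given only $A$, Algorithm 1 below returns one of them in $O(JK^5)$ arithmetic operations and square roots.*

*(c) Suppose that Condition 3 also holds. Up to signs and labels, $(\Lambda^*,\Phi^*)$ is the only minimiser whose nested factors are uncorrelated, and Algorithm 1 returns it.*

**Remark 1.** Condition 3 cannot be omitted, even when the graph is known. By (3), two factors with the same neighbourhood can be rotated freely, and a nested factor can be mixed with those above it. The zero correlations remove the second freedom. They generalise the usual requirement that the general factor be uncorrelated with the group factors, and they leave all other correlations free.

**Remark 2.** Condition 2 says that no nonzero quadratic $\sum_{k\le l,\,k\sim l}q_{kl}x_kx_l$ vanishes on every row of $\Lambda^*$. In a bi-factor model, it holds if the loadings of each group have rank two and one group has three pairwise independent rows. Indeed, those three rows force the coefficient of the squared general loading to vanish. Two independent rows in each group then force that group's two remaining coefficients to vanish.

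The next theorem reduces Condition 2 to counting. "Almost all" refers to Lebesgue measure on the nonzero loadings.

**Theorem 2.** *Fix a zero pattern. If the pairs $k\le l$ with $k\sim l$ can be assigned to distinct variables, each pair to a member of $\mathcal B_k\cap\mathcal B_l$, then Condition 2 holds for almost all loadings. Otherwise it holds for none.*

For example, it is enough that each support of size $t$ that occurs is shared by $t(t+1)/2$ variables. The standard models need fewer.

**Corollary 1.** *In each of the following models, Conditions 2 and 3 hold for almost all loadings.*

1. *Independent clusters, with $\Phi^*$ unrestricted.*
2. *Bi-factor models with at least two groups, at least two variables per group and at least three in one group. The group factors are uncorrelated with the general factor and may correlate with each other.*
3. *Hierarchical models of any depth, in which the variables of each non-terminal factor are partitioned among at least two children, and a terminal factor in the $t$th layer from the top has at least $2t-1$ variables. Each factor is uncorrelated with its ancestors, and all other correlations are free.*
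4. *Multitrait–multimethod models with at least two traits, at least two methods and at least two variables for each trait–method combination, with $\Phi^*$ unrestricted.*

Thus one algorithm recovers all of these models without being told which type holds.

### 2.2 Proposed Algorithm

Each loading of variable $j$ is a linear function of $a_j$. A constraint $\lambda_{jk}\lambda_{jl}=0$ for all $j$ therefore says that a quadratic form vanishes at every $a_j$. This is a linear equation in the coefficients of the form. Under Condition 2, its solutions are exactly the linear combinations of the true constraints. It remains to extract the factors from this linear space.

**Algorithm 1.** The input is $A$.

1. On symmetric $K\times K$ matrices with the Frobenius inner product, define
$$R(Q)=J^{-1}\sum_j(a_j^\top Qa_j)\,a_ja_j^\top .$$
Let $\Pi$ be the orthogonal projection onto $\ker R$.
2. For each $j$, let $T_j=\ker L_j$, where the symmetric matrix $L_j$ is defined by
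$$x^\top L_jx=\|\Pi(a_jx^\top+xa_j^\top)\|_F^2 .$$
3. Write $T(\mathcal I)=\bigcap_{j\in\mathcal I}T_j$, with $T(\emptyset)=\mathbb R^K$. Start from $Z=\{0\}$ and repeat the following pass until $Z=\mathbb R^K$.
   - Set $\mathcal I=\emptyset$. Take each $j$ in turn, and add it to $\mathcal I$ if
   $$\dim\big(T(\mathcal I\cup\{j\})\cap Z\big)<\dim T(\mathcal I\cup\{j\})<\dim T(\mathcal I).$$
   - Set $F=T(\mathcal I)$ and output an orthonormal basis of $F\cap(F\cap Z)^\perp$.
   - Let $Z$ be the sum of the spaces $F$ from all passes so far.
4. Take the output vectors as $f_1,\dots,f_K$ and obtain $(\Lambda,\Phi)$ from (2).

In a bi-factor model, $T_j$ is the plane spanned by the general factor and the group factor of variable $j$. The first pass finds the line common to these planes, and each later pass finds one group factor.

The algorithm returns a rotation for every input of rank $K$. By Theorem 1, its output satisfies $r(\Lambda)=\operatorname{rank}(M\circ M)$ if and only if some rotation does. This equality is thus a checkable certificate that the output minimises $r$.

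### 2.3 Estimated Loadings and the Number of Factors

For an estimate $\hat A$ we use a threshold $\tau$. Let $\ker_\tau X$ be the span of the eigenvectors of $X$ with eigenvalues at most $\tau$, and let $P_E$ be the orthogonal projection onto $E$. Algorithm 1 is modified as follows.

- Every kernel is replaced by $\ker_\tau$.
- Every intersection $\bigcap_iE_i$ is replaced by $\ker_\tau\sum_i(I-P_{E_i})$.
- Every sum $\sum_iE_i$ is replaced by $(\ker_\tau\sum_iP_{E_i})^\perp$.
- After Step 4, loadings of absolute value at most $\tau$ are set to zero, and so are the correlations of factors that are then nested.

Scale the variables so that $\Sigma^*_{jj}\le1$. Let the *margin* $\gamma\in(0,1/2]$ be a common lower bound for $1/K$, the nonzero $|\lambda_{jk}^*|$, the eigenvalues of $\Phi^*$, and the nonzero eigenvalues of $(M\circ M)/J$. Replicating all the variables leaves the margin unchanged, so it need not shrink as $J$ grows.

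**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that Conditions 2 and 3 hold, that $\max_j\|\hat a_j-a_j\|\le\varepsilon$ for some $A$ with $AA^\top=M$, and that*
$$\gamma^{-c}\varepsilon\le\tau\le\gamma^{c}.\tag{4}$$
*Then, up to signs and labels, the output $\hat\Lambda$ has exactly the zero pattern of $\Lambda^*$. All entries of $\hat\Lambda-\Lambda^*$ and $\hat\Phi-\Phi^*$ are at most $\gamma^{-c}\varepsilon$ in absolute value.*

The error may be arbitrary, so the theorem also covers populations in which the structure holds only approximately. When $J$ is large, principal components supply both $K$ and $\hat A$.

**Corollary 2.** *Suppose that Conditions 2 and 3 hold and that $\gamma$ also bounds the nonzero eigenvalues of $M/J$ from below. Let $\hat A$ contain the principal component loadings of $S$ for the eigenvalues exceeding $\tau J$. Suppose that (4) holds, for a larger absolute constant $c$, with*
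$$\varepsilon=\max_{i,j}|S_{ij}-\Sigma_{ij}^*|+J^{-1/2}.$$
*Then $\hat A$ has $K$ columns and the conclusions of Theorem 3 hold.*

For normal data, take $\tau=\gamma^c$. Standard concentration of sample covariances then shows that $K$, the graph and the zero pattern are recovered with probability at least $1-\delta$ once
$$J\ge\gamma^{-c'}\quad\text{and}\quad N\ge\gamma^{-c'}\log(J/\delta),$$
where $c'$ is absolute. The whole procedure takes polynomial time.

We now return to problem (1), with the true model fixed and $N\to\infty$.

**Theorem 4.** *Suppose that Conditions 1–3 hold and that each $\mathcal S_j^*$ is a maximal clique of the overlap graph, as in Corollary 1. Let $S$ be consistent, let $\hat A$ be $\sqrt N$-consistent up to an orthogonal transformation, and let $\tau\to0$ with $\sqrt N\tau\to\infty$. Then, with probability tending to one:*

*(a) The algorithm returns the true graph. Problem (1) for this graph has a global minimiser, unique up to signs and labels, and this minimiser has the true zero pattern.*

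*(b) Newton's method in the free parameters of the estimated pattern converges to this minimiser when started at $\hat\Lambda$, $\hat\Phi$ and $\hat\Psi=\operatorname{diag}(S-\hat\Lambda\hat\Phi\hat\Lambda^\top)$.*

The refined estimator therefore coincides, with probability tending to one, with the confirmatory maximum likelihood estimator under the true pattern. For normal data, the usual standard errors and chi-squared test of fit remain asymptotically valid at the true model.

## 3 Extension to General Zero Patterns

Cross-loadings can make two neighbourhoods equal, or nest two correlated factors, so that Condition 3 fails. The factors may still be determined by zeros that the overlap graph does not record.

Suppose that $1\le|\mathcal S_j^*|\le s$ for all $j$, and let $n(\mathcal S)$ be the number of variables with support $\mathcal S$. Fix $\rho\ge1$. Call $\mathcal S$ an *anchor* if
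$$n(\mathcal S)\ge|\mathcal S|+1\quad\text{and}\quad n(\mathcal S)\ge\rho^{-1}\max_{\mathcal S'}n(\mathcal S').$$

**Condition 4.** The sets $\mathcal B_k^*$ are distinct. If $\mathcal B_k^*\subsetneq\mathcal B_l^*$, then $\phi^*_{kl}=0$. If $\mathcal B_k^*\not\subseteq\mathcal B_l^*$, then some anchor contains $k$ but not $l$.

Anchors of size one correspond to the pure variables of Bing et al. (2020). Related conditions, without nesting, give uniqueness in dictionary learning (Aharon, Elad and Bruckstein, 2006; Garfinkle and Hillar, 2019).

For suitable $s$ and $\rho$, a bi-factor model with at least two groups satisfies Condition 4 if each group has three variables without cross-loadings. The other variables may have cross-loadings of any size.

Exhaustive search for the anchors examines up to $J^{s+1}$ subsets. We instead use random tests of linear dependence, as Hardt and Moitra (2013) do for a single subspace, to split the variables recursively.

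**Algorithm 2.** Call the following routine on $\mathcal I=\{1,\dots,J\}$.

1. Delete from $\mathcal I$ every $j$ for which $a_j$ is not in the span of the other rows in $\mathcal I$. Stop if nothing remains. Otherwise record the span of the remaining rows, and let $d$ be its dimension.
2. Draw $d$ members of $\mathcal I$ uniformly without replacement. Repeat until their rows are dependent, stopping after $\lceil(22\rho s)^{4s}\log(2J/\delta)\rceil$ failures.
3. If the rows are dependent, let $E$ be the span of a minimal dependent subset. Call the routine on $\{j\in\mathcal I:a_j\in E\}$ and on the rest of $\mathcal I$.

Finally, run Steps 3 and 4 of Algorithm 1 with the recorded spaces in place of the $T_j$.

**Theorem 5.** *Suppose that Condition 4 holds, and let $0<\delta<1$. For almost all loadings, Algorithm 2 returns $(\Lambda^*,\Phi^*)$ up to signs and labels with probability at least $1-\delta$. It uses at most $(22\rho s)^{4s}J^{O(1)}\log(2/\delta)$ operations.*

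## 4 Computational Lower Bounds

Tests of vanishing tetrads, higher minors and partial correlations all ask for the rank of a submatrix of $\Sigma^*$. Even without sampling error, such tests cannot replace Algorithm 1.

**Theorem 6.** *Let $K=2m$ and $J=8K^2$. Let each variable load on one factor from each pair $\{2i-1,2i\}$, all choices being independent and uniform. Given the pattern, draw the parameters from any density.*

*(a) Conditions 1–3 hold with probability tending to one as $K\to\infty$.*

*(b) Consider an adaptive, possibly randomised, procedure that sees only the ranks of $q$ submatrices of $\Sigma^*$. It finds the pattern, up to labels, with probability at most $2qK^22^{-m}+K!\,2^{-mJ}$.*

Some restriction on the input is also needed for any polynomial-time method, unless P = NP.

**Proposition 1.** *Given a rational matrix $A$ of full column rank, it is NP-hard to decide whether some rotation has two factors that do not overlap.*

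## 5 Discussions

The product constraints of Qiao et al. (2025a) become linear once the rows of the unrotated solution are replaced by their outer products. Under Condition 2, this lets the data determine both the type of structure and the loadings, without random starts.

The results have limitations. Condition 2 is sufficient for identifiability, but it is not necessary within a specified type of model. The theorem of Qiao et al. (2025a) permits some groups with proportional loadings, and that of Qiao et al. (2025b), which assumes orthogonal factors, can require fewer variables. Theorem 5 assumes an exact $A$, and we have not proved a polynomial noise tolerance for it. The constant $c$ has not been optimised. We report no numerical experiments, and a data-driven choice of $\tau$ for moderate samples remains to be studied.

## Appendix

## A Technical Proofs

For a basis $f_1,\dots,f_K$, write $\langle\mathcal C\rangle=\operatorname{span}\{f_k:k\in\mathcal C\}$. Intersections and sums of these spaces correspond to intersections and unions of the index sets. Write $x\odot y=xy^\top+yx^\top$.

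### A.1 Proof of Theorem 1

**Lemma 1.** *Run Step 3 of Algorithm 1 on spaces $T_j=\langle\mathcal C_j\rangle$. Let $\mathcal V_k$ be the intersection of the $\mathcal C_j$ that contain $k$, or $\{1,\dots,K\}$ if there are none. The output is a basis. It can be labelled so that its $k$th vector comes from a pass with*
$$F=\langle\mathcal V_k\rangle,\qquad F\cap Z=\langle\{l:\mathcal V_l\subsetneq\mathcal V_k\}\rangle .$$

*Proof.* Note that $l\in\mathcal V_k$ if and only if $\mathcal V_l\subseteq\mathcal V_k$. Suppose inductively that $Z=\langle\mathcal Z\rangle\neq\mathbb R^K$, where $\mathcal Z$ is a union of sets $\mathcal V_l$.

The next pass ends with $F=\langle\mathcal F\rangle$, where $\mathcal F$ is an intersection of sets $\mathcal C_j$ and $\mathcal F\not\subseteq\mathcal Z$. Since $T(\mathcal I)$ only shrinks during the pass, every $j$ satisfies
$$\mathcal F\subseteq\mathcal C_j\quad\text{or}\quad\mathcal F\cap\mathcal C_j\subseteq\mathcal Z .$$

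Take $k\in\mathcal F\setminus\mathcal Z$. Every $\mathcal C_j$ containing $k$ must then contain $\mathcal F$, so $\mathcal F\subseteq\mathcal V_k$. The reverse inclusion holds because $\mathcal F$ is an intersection of sets containing $k$. Thus $\mathcal F=\mathcal V_k$ for every $k\in\mathcal F\setminus\mathcal Z$.

If $\mathcal V_l=\mathcal V_k$, then $l\notin\mathcal Z$, since otherwise $k\in\mathcal V_l\subseteq\mathcal Z$. Hence $\mathcal F\setminus\mathcal Z=\{l:\mathcal V_l=\mathcal V_k\}$. The pass outputs one vector for each of these indices, and these vectors span a complement of $Z$ in $Z+F$. Each index enters $\mathcal Z$ in exactly one pass. ∎

*Part (a).* Let $W=\operatorname{span}\{a_ja_j^\top:1\le j\le J\}$. The Gram matrix of the $a_ja_j^\top$ is $M\circ M$, so $\dim W=\operatorname{rank}(M\circ M)$. For any rotation, (2) gives
$$W\subseteq\operatorname{span}\{f_k\odot f_l:k\sim l\}.\tag{A.1}$$
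The right side has dimension $r(\Lambda)$.

*Part (b).* By Condition 2, the minimisers are the rotations for which (A.1) is an equality. Fix one of them. Since $\ker R=W^\perp$, we have $T_j=\{x:a_j\odot x\in W\}$. Thus $x=\sum_l\xi_lf_l$ lies in $T_j$ if and only if
$$\lambda_{jk}\xi_l+\lambda_{jl}\xi_k=0\quad\text{whenever }k\not\sim l .$$
At most one of $\lambda_{jk},\lambda_{jl}$ is nonzero in each equation. The equations therefore say that $\xi_l=0$ unless $l$ overlaps every member of $\mathcal S_j$. That is,
$$T_j=\langle\mathcal C_j\rangle,\qquad\mathcal C_j=\{l:\mathcal S_j\subseteq\mathcal N_l\}.\tag{A.2}$$

For these sets, $\mathcal V_k=\mathcal U_k$. The inclusion $\mathcal U_k\subseteq\mathcal V_k$ is immediate. Conversely, let $l\in\mathcal V_k$. Each $j\in\mathcal B_k$ has $k\in\mathcal C_j$, hence $l\in\mathcal C_j$. Therefore $\mathcal N_k=\bigcup_{j\in\mathcal B_k}\mathcal S_j\subseteq\mathcal N_l$.

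By Lemma 1, the list $\langle\mathcal U_1\rangle,\dots,\langle\mathcal U_K\rangle$ consists of the spaces $F$, each repeated once for every vector output in its pass. This list depends only on $A$. Up to order, it is therefore the same for the fixed minimiser and for the true rotation. Since $f_k\in\langle\mathcal U_k\rangle$, this proves (3).

Conversely, suppose that a rotation satisfies (3). The vectors $f_l$, $l\in\mathcal U_k^*$, lie in $\operatorname{span}\{f^*_l:l\in\mathcal U_k^*\}$, and they span it by a count of dimensions. Hence
$$\mathcal S_j\subseteq\bigcup_{k\in\mathcal S_j^*}\mathcal U_k^* .$$
Take $k,k'\in\mathcal S_j^*$, $l\in\mathcal U_k^*$ and $l'\in\mathcal U_{k'}^*$. Then $k'\in\mathcal N_k^*\subseteq\mathcal N_l^*$, so $l\in\mathcal N^*_{k'}\subseteq\mathcal N^*_{l'}$. Every overlap of $\Lambda$ is thus an overlap of $\Lambda^*$. By part (a), the two graphs coincide and $\Lambda$ is a minimiser.

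Lemma 1, applied to the true basis, shows that the output of the algorithm satisfies (3). Steps 1 and 2 cost $O(K^6+JK^5)$ operations, and Steps 3 and 4 cost $O(JK^4)$. Since $K\le J$, the total is $O(JK^5)$.

*Part (c).* The sets $\mathcal U_k^*$ are now distinct. The dimension count above also applies to $\mathcal U_k^*\setminus\{k\}$. Thus all minimisers share the space $\langle\mathcal U_k^*\rangle$ and its hyperplane $\langle\mathcal U_k^*\setminus\{k\}\rangle$. Nested factors are uncorrelated exactly when each $f_k$ is a unit normal to this hyperplane within this space. That determines $f_k$ up to sign, and by Lemma 1 it is the vector the algorithm outputs. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The dimension of $W$ is the rank of the $J\times r(\Lambda)$ matrix with entries $\lambda_{jk}\lambda_{jl}$, whose columns are indexed by the overlapping pairs. If this matrix has full column rank, a nonzero term in a nonzero maximal minor gives the required assignment.

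Conversely, take an assignment and consider the minor on the assigned variables. As the loadings of variable $j$ vary, its row spans all vectors supported on the pairs within $\mathcal S_j$, because distinct monomials are linearly independent. If the minor vanished identically, multilinearity would make it vanish for all rows taken from these spans. But the unit vectors given by the assignment have determinant $\pm1$. The minor is therefore a nonzero polynomial, and its zero set is null. ∎

*Corollary 1.* Case 1 is immediate. In case 2, assign the two pairs involving each group factor to two of its variables. Assign the remaining pair, the general factor with itself, to the extra variable.

In case 3, charge each overlapping pair to its lower member, so that a factor in layer $t$ is charged $t$ pairs. Map each non-terminal factor to a terminal one by moving to its first child and then repeatedly to the last child. This map is injective. A terminal factor in layer $t$ then needs $t$ variables for its own pairs and at most $t-1$ for the pairs of one ancestor.

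In cases 2 and 3, $\mathcal N_k$ consists of $k$, its ancestors and its descendants. Every non-terminal factor has at least two children. Hence these sets are distinct, and $k$ is nested precisely in its ancestors.

In case 4, the graph is complete bipartite and no neighbourhood contains another. One variable in each cell serves the corresponding edge. The graph is connected and contains a cycle, so its vertices can be assigned distinct incident edges. The second variables in those cells serve the pairs $(k,k)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

Call a quantity *small* if it is at most $\gamma^{-C}\varepsilon$ for an absolute constant $C$. Since $\gamma\le\min(1/2,1/K)$, constants and fixed powers of $K$ can be absorbed into $\gamma^{-C}$.

We use the following consequence of Weyl's inequality and the theorem of Davis and Kahan (1970).

**(P)** Let $X$ be positive semidefinite, with nonzero eigenvalues at least $g$. Let $\hat X$ be symmetric with $\|\hat X-X\|\le e\le\tau\le g/3$. Then $\ker_\tau\hat X$ and $\ker X$ have the same dimension, and their projections differ by at most $2e/g$ in operator norm.

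*Step 1: in the exact run, all relevant nonzero eigenvalues are at least $\gamma^5$.* The operator $R$ has the same nonzero eigenvalues as $(M\circ M)/J$.

Work in the true basis. The eigenvalues of $\Phi^*$ lie in $[\gamma,K]$, so for $x=\sum_l\xi_lf_l^*$,
$$\gamma\sum_{l\notin\mathcal C}\xi_l^2\ \le\ \operatorname{dist}^2(x,\langle\mathcal C\rangle)\ \le\ K\sum_{l\notin\mathcal C}\xi_l^2.\tag{A.3}$$
For any sets $\mathcal D_i$, it follows that
$$\sum_i\operatorname{dist}^2(x,\langle\mathcal D_i\rangle)\ge\frac\gamma K\operatorname{dist}^2\Big(x,\bigcap_i\langle\mathcal D_i\rangle\Big).$$
The matrices that define intersections of such spaces therefore have nonzero eigenvalues at least $\gamma^2$. The same argument in the dual basis, whose Gram matrix is $\Phi^{*-1}$, covers sums. The matrix $I-P_F+P_{F\cap Z}$, which defines the output vector, is a projection.

It remains to treat $L_j$. Let $B$ have columns $f_k^*$, so that $\|BYB^\top\|_F\ge\gamma\|Y\|_F$ for every $Y$. For each $l\notin\mathcal C_j$, choose $k\in\mathcal S_j^*$ with $k\not\sim l$. The $(k,l)$ entry of $B^{-1}(a_j\odot x)B^{-\top}$ is $\lambda^*_{jk}\xi_l$, whereas this entry vanishes throughout $B^{-1}WB^{-\top}$. Hence
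$$x^\top L_jx=\operatorname{dist}^2(a_j\odot x,W)\ge\gamma^4\sum_{l\notin\mathcal C_j}\xi_l^2\ge\gamma^5\operatorname{dist}^2(x,T_j).$$

*Step 2: propagation of error.* Since $\|a_j\|\le1$ and $\varepsilon\le1$, we have $\|\hat R-R\|=O(\varepsilon)$. Fix the index sets $\mathcal I$ that occur in the exact run. Every projection that the algorithm computes then belongs to one of six levels:
$$\Pi,\qquad T_j,\qquad T(\mathcal I),\qquad Z,\qquad T(\mathcal I)\cap Z,\qquad F\cap(F\cap Z)^\perp .$$
The error in $L_j$ is $O(\varepsilon+\|\hat\Pi-\Pi\|)$. At each later level, the defining matrix is a sum of at most $K+1$ projections from earlier levels, or their complements. In particular, $Z$ is formed from the spaces $T(\mathcal I)$ and never from earlier output vectors.

For $c$ sufficiently large, six applications of (P) show that all these spaces have the correct dimensions and that their projections have small errors. All decisions in Step 3 compare dimensions. By induction over the decisions, the perturbed run uses the same index sets as the exact run.

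Each output vector is thus within a small distance of the corresponding $\pm f_k^*$. As $\|B^{-1}\|\le\gamma^{-1/2}$, the loadings and correlations obtained from (2) have small errors. By (4), these errors are at most $\tau$, while the nonzero loadings are at least $\gamma>2\tau$ in absolute value. Thresholding therefore gives the true pattern, and only correlations whose true value is zero are set to zero. ∎

*Corollary 2.* Let $e_j$ be the $j$th unit vector. Since $\|\Psi^*\|\le1$,
$$\|S-M\|/J\le\varepsilon,\qquad\|(S-M)e_j\|/\sqrt J\le\varepsilon .$$
By (P), exactly $K$ eigenvalues of $S$ exceed $\tau J$. Their eigenvector matrix $\hat U$ is within a small distance of some orthonormal basis $U$ of the column space of $M$.

The matrix $A=MU(U^\top MU)^{-1/2}$ satisfies $AA^\top=M$, and
$$\hat a_j=(\hat U^\top S\hat U/J)^{-1/2}\;\hat U^\top\;(Se_j/\sqrt J).$$
The corresponding three factors of $a_j$ have norms at most $\gamma^{-1/2}$, $1$ and $1$, and each is perturbed by a small amount. Hence $\max_j\|\hat a_j-a_j\|$ is small, and Theorem 3 applies. ∎

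### A.4 Proof of Theorem 4

By Theorem 3, with probability tending to one the output has the true pattern and the true graph $H^*$, and it is consistent. Let $\theta$ collect the free parameters of the true pattern, namely the nonzero loadings, the correlations of non-nested factors and the unique variances.

**Claim.** *Let $(\Lambda_n,\Phi_n,\Psi_n)$ be feasible for (1) with $H=H^*$, and suppose that $\Sigma_n\to\Sigma^*$. After changes of signs and labels, these points eventually have the true pattern, and $\|\theta_n-\theta^*\|=O(\|\Sigma_n-\Sigma^*\|)$.*

*Proof.* For each $j$, Condition 1 gives disjoint sets $\mathcal I,\mathcal I'$ of size $K$, avoiding $j$, with $\Sigma^*[\mathcal I,\mathcal I']$ nonsingular. The matrix $M_n=\Sigma_n-\Psi_n$ has rank at most $K$, so for large $n$,
$$(M_n)_{jj}=\Sigma_n[j,\mathcal I']\,\Sigma_n[\mathcal I,\mathcal I']^{-1}\,\Sigma_n[\mathcal I,j].$$
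Thus $M_n$ has rank $K$ and $M_n-M=O(\|\Sigma_n-\Sigma^*\|)$. With $U$ as in A.3, the matrices $A_n=M_nU(U^\top M_nU)^{-1/2}$ satisfy $A_nA_n^\top=M_n$ and converge to $A$ at the same rate.

Lower semicontinuity of rank, Theorem 1(a) and feasibility give
$$r(\Lambda^*)\le\operatorname{rank}(M_n\circ M_n)\le r(\Lambda_n)\le r(\Lambda^*).$$
Hence $(\Lambda_n,\Phi_n)$ has overlap graph $H^*$ and satisfies Conditions 2 and 3. Its space $W_n$ converges to $W$. By equality in (A.1), $W_n=G_nWG_n^\top$ for some invertible $G_n$.

The orbits of a smooth semialgebraic action of a Lie group are embedded submanifolds (Gibson, 1979, Appendix B). The map $G\mapsto GWG^\top$ is therefore open onto its image in the Grassmannian, and we may choose $G_n\to I$.

The basis $G_nf_k^*$, rescaled to unit length, gives a rotation of $A_n$. It has no overlaps outside $H^*$, because the outer products of the rows of $A_n$ lie in $W_n$. It is thus a minimiser of $r$ with graph $H^*$. By Lemma 1, the exact algorithm applied to $A_n$ outputs the unit normals to $G_n\langle\mathcal U_k^*\setminus\{k\}\rangle$ within $G_n\langle\mathcal U_k^*\rangle$. Up to sign, these converge to $f_k^*$.

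By Theorem 1(c), this output is $(\Lambda_n,\Phi_n)$. So $(\Lambda_n,\Phi_n)\to(\Lambda^*,\Phi^*)$ after changes of signs and labels.

The supports of $\Lambda_n$ eventually contain the $\mathcal S_j^*$. Since $r(\Lambda_n)=r(\Lambda^*)$, they are cliques of $H^*$, and by maximality they equal the $\mathcal S_j^*$.

Finally, the margins of $(\Lambda_n,\Phi_n)$ stay bounded away from zero. For a fixed small $\tau$, the thresholded algorithm applied to $A_n$ therefore also returns $(\Lambda_n,\Phi_n)$. Theorem 3, applied at the true parameters, gives the rate. ∎

All $\theta$ near $\theta^*$ are feasible, so the claim shows that $\theta\mapsto\Sigma(\theta)$ has an injective derivative at $\theta^*$. The Hessian of $\ell(\Sigma(\theta);\Sigma^*)$ at $\theta^*$ is therefore positive definite. There is then a closed ball around $\theta^*$ on which $\ell(\Sigma(\theta);S)$ is strongly convex with bounded third derivatives, uniformly for $S$ near $\Sigma^*$. Its unique minimiser $\tilde\theta(S)$ on this ball tends to $\theta^*$ as $S\to\Sigma^*$.

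Let $S_n\to\Sigma^*$, and take any feasible points whose losses do not exceed those of $\tilde\theta(S_n)$. Then $\ell(\Sigma_n;S_n)\to0$. This loss is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $S_n\Sigma_n^{-1}$, so $\Sigma_n\to\Sigma^*$. By the claim, the points eventually lie in the ball, up to signs and labels, and hence equal $\tilde\theta(S_n)$. This proves (a).

The starting point is consistent, so (b) follows from the local convergence of Newton's method. ∎

### A.5 Proof of Theorem 5

For almost all loadings, a set of rows is independent if and only if its supports have a system of distinct representatives (Edmonds, 1967). Fix such loadings.

By Hall's theorem, the supports of a minimal dependent set of $v$ rows contain at most $v-1$ factors in total. These rows have rank $v-1$, so they span $\langle\mathcal C\rangle$, where $\mathcal C$ is the union of their supports. After the deletions in Step 1, $\mathcal I$ is a union of minimal dependent sets. Hence every recorded space and every space $E$ has the form $\langle\mathcal C\rangle$, with $\mathcal C$ a union of supports.

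Each split has two nonempty parts, because $\dim E<d$. There are thus fewer than $2J$ calls, which gives the running time.

The variables of an anchor $\mathcal S$ are never separated, since membership of $\langle\mathcal C\rangle$ depends only on the support. They are never deleted, since any $|\mathcal S|$ of them span $\langle\mathcal S\rangle$.

Consider a call that contains an anchor $\mathcal S$ and records a space other than $\langle\mathcal S\rangle$. We show that each draw is dependent with probability at least
$$p=(22\rho s)^{-4s}.$$
Write $b=|\mathcal I|$, $t=|\mathcal S|<d$ and $n=n(\mathcal S)$. A draw is dependent if it contains $t+1$ variables of the anchor, or if none of its variables loads on some one of the $d$ factors. We also use the bound $\binom xu/\binom bu\ge(x/(eb))^u$ for $1\le u\le x\le b$.

1. Suppose that $d\ge4s$ and $b\ge2d$. Some factor has at most $sb/d$ variables in $\mathcal I$. The draw avoids them with probability at least $(1-2s/d)^d\ge4^{-2s}$.
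2. Suppose that $d\ge4s$ and $b<2d$. The draw contains $t+1$ specified variables of the anchor with probability at least $((d-s)/b)^{t+1}\ge(3/8)^{s+1}$.
3. Suppose that $d<4s$ and $b\le\max(2\rho n,32s^2)$. Then $n/b\ge1/(16\rho s^2)$. The first $t+1$ variables drawn belong to the anchor with probability at least $(16e\rho s^2)^{-(s+1)}$.
4. Suppose that $d<4s$ and $b>\max(2\rho n,32s^2)$. At most $\rho n<b/2$ variables load on all $d$ factors. Some factor is therefore absent from at least $b/(2d)>d$ variables. The draw lies among these with probability at least $(2ed)^{-d}\ge(8es)^{-4s}$.

Each of the four bounds is at least $p$. Such a call therefore fails to split with probability at most $\delta/(2J)$. With probability at least $1-\delta$ no such failure occurs, and then the last call containing each anchor $\mathcal S$ records $\langle\mathcal S\rangle$.

On this event, apply Lemma 1 to the recorded spaces. If $\mathcal B_k^*\subseteq\mathcal B_l^*$, every union of supports that contains $k$ also contains $l$. Otherwise some recorded anchor contains $k$ but not $l$. Thus $\mathcal V_k=\{l:\mathcal B_k^*\subseteq\mathcal B_l^*\}$. By Condition 4, these sets are distinct and $f_k^*$ is orthogonal to $\langle\mathcal V_k\setminus\{k\}\rangle$. The output vectors are therefore $\pm f_k^*$. ∎

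### A.6 Proofs of Theorem 6 and Proposition 1

*Theorem 6(a).* Fix $k\le l$ that are not the two members of a designated pair. Each variable loads on both with probability at least $1/4$. By Hoeffding's inequality, all such pairs have at least $K^2$ variables, except with probability at most $K^2e^{-K^2/4}$.

On this event, the assignment in Theorem 2 can be chosen greedily. For $K\ge4$, so can two disjoint matchings of the factors to variables after any variable is deleted. Conditions 1 and 2 then hold almost surely. Each $\mathcal N_k$ omits only the partner of $k$, so Condition 3 holds with no restriction on $\Phi^*$.

*Theorem 6(b).* Call a set of at most $K$ variables *good* if its supports have distinct representatives. If a fixed set is not good, Hall's theorem gives some $1\le h\le m$ for which $K-h+1\ge m+1$ of its variables all avoid the same $h$ factors. There are at most $K^{2h}$ choices of these variables and factors. A variable avoids $h$ given factors with probability at most $2^{-h}$. Hence the set fails to be good with probability at most
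$$\min\Big\{1,\sum_{h\ge1}(K^22^{-m-1})^h\Big\}\le K^22^{-m}.$$

Consider a fixed query $\Sigma^*[\mathcal I,\mathcal I']$. Put
$$\mathcal D=\mathcal I\cap\mathcal I',\qquad u=\min(K,|\mathcal I\setminus\mathcal D|,|\mathcal I'\setminus\mathcal D|).$$
The rank is at most $|\mathcal D|+u$, which we call the default answer.

Fix sets $\mathcal X\subseteq\mathcal I\setminus\mathcal D$ and $\mathcal Y\subseteq\mathcal I'\setminus\mathcal D$ of size $u$. In the minor with rows $\mathcal D\cup\mathcal X$ and columns $\mathcal D\cup\mathcal Y$, the coefficient of $\prod_{j\in\mathcal D}\psi_j$ is $\pm\det M[\mathcal X,\mathcal Y]$.

If both sets are good, this coefficient is a nonzero polynomial in $(\Lambda,\Phi)$. To see this, set the matched loadings to one and the others to zero. The coefficient becomes a minor of $\Phi$, up to sign. Every minor of a correlation matrix is a nonzero polynomial: pair off the indices that occur only among its rows with those that occur only among its columns, give these pairs correlation $1/2$, and set all other correlations to zero.

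A fixed query thus receives the default answer except with probability at most $2K^22^{-m}$.

Now fix the internal randomness of the procedure and give it the default answers. Its queries and output are then fixed. The actual run departs from this run with probability at most $2qK^22^{-m}$. The fixed output equals the random pattern, up to labels, with probability at most $K!\,2^{-mJ}$. ∎

*Proposition 1.* We adapt the degeneracy constructions of Khachiyan (1995) and Erickson (1999). Two non-overlapping factors exist if and only if two hyperplanes through the origin cover the rows of $A$. When $J=2K-1$, this happens if and only if some $K$ rows are dependent.

Take an instance $c_1,\dots,c_K$ of the NP-complete Partition problem, with $K\ge2$ and all $c_i$ positive integers. Let $L=1+\sum_ic_i$. Form the $2K$ distinct numbers $3^iL\pm c_i$ and subtract their mean.

By uniqueness of ternary expansions, $K$ of the resulting numbers sum to zero if and only if they comprise one number for each $i$ and the chosen signs satisfy $\sum_i\pm c_i=0$. The complement of such a set also sums to zero, so we may discard one number.

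For each of the remaining $2K-1$ numbers $x$, give $A$ the row $(1,x,\dots,x^{K-2},x^K)$. The determinant of any $K$ rows is a nonzero Vandermonde determinant times the sum of the corresponding numbers. These sums are not all zero, so $A$ has rank $K$. Some $K$ rows are dependent exactly when the Partition instance has a solution. ∎
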